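# Random Popular Matchings under Matroid Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study when a popular matching exists under a matroid constraint if preferences are random. The $n$ applicants belong to a fixed number of types, each type draws strict preference lists from its own Plackett–Luce distribution, and the assignment is restricted by an arbitrary integer polymatroid. We assume that the normalized expected rank of a random sample of posts converges, and that the limit has positive partial derivatives at the vector of type proportions. We prove that the fraction of applicants who must be removed to obtain a popular matching converges to an explicit alternating max–min of this limit. If, in addition, there are $O(n)$ posts and a sparsity condition holds, then the formula decides, apart from the critical case, whether a popular matching exists with high probability. The main tool is a formula for independent transversals of an arbitrary matroid whose elements are paired at random within several classes.

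## 1 Introduction

A matching of applicants to posts is popular if no other matching wins a majority vote against it. The notion is due to Gärdenfors [8], and Abraham, Irving, Kavitha and Mehlhorn [1] characterized popular matchings for one-sided preferences. Manlove and Sng [17] allowed capacities. Kamiyama [12] allowed a matroid at each post, which covers quotas on classes of applicants. Polynomial-time algorithms are now known for one matroid on all edges with partial orders [15], and for weighted applicants [11].

The weakness of popularity is that a popular matching may not exist, and these algorithms do not tell us in which markets to expect one. Mahdian [16] answered this for unit capacities and uniformly random complete lists: the threshold is about $1.42$ posts per applicant. Itoh and Watanabe [10] treated two voting weights, and Ruangwises and Itoh [19] treated short lists. These analyses rest on random graphs, and we know of no counterpart for matroid constraints.

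We answer the question for polymatroid constraints and a fixed number $q$ of types with Plackett–Luce preferences. Let $c_\tau>0$ be the limiting proportion of type $\tau$. Let $R(x)$ be the limiting expected rank, divided by $n$, of a sample containing $x_\tau n$ random first choices of each type $\tau$. Assume that this limit exists and that its partial derivatives $\alpha_\tau$ at $c$ exist and are positive. We prove that the fraction of applicants who must be removed to obtain a popular matching tends to

$$\max_{y_1}\min_{x_1}\cdots\max_{y_q}\min_{x_q}\Big\{\sum_\tau\Big(x_\tau+y_\tau-\frac{x_\tau y_\tau}{c_\tau}\Big)-R(x)-R(c+y/\alpha)+R(c)\Big\},$$

where $x_\tau,y_\tau\in[0,c_\tau]$ (Theorem 9). No structure is required of the constraint. With $O(n)$ posts and a sparsity condition, we obtain a threshold for exact existence, leaving only the critical case undecided (Theorem 13). The condition holds for many small schools with arbitrary class quotas, and under regional quotas that are not on the verge of binding. Mahdian's constant is a special case. Existence need not be monotone in the number of applicants.

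Kamiyama's characterization reduces popularity to choosing one of two elements for each applicant. With random preferences, these elements are paired at random within each type. Our main technical result solves this pairing problem for every matroid, with error $O(qn^{5/6})$ (Theorem 4).

The closest results of this kind concern matchings in sparse random graphs [4, 14], spanning subgraphs under local constraints [20], and the rank of sparse random matrices [6]. They can handle the linear term for plain capacities. However, Salez [20] needs a locally tree-like graph and negatively correlated local measures, and the results of [6] concern linear equations. Our proof borrows adaptive interpolation from Barbier and Macris [2], the Hamilton–Jacobi viewpoint described in [7], and control arguments in the spirit of [3]. The usual Hopf formula needs convex initial data, and convexity fails when there are several types. We overcome this by eliminating the types one at a time along monotone curves.

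Section 2 defines the model, and Section 3 gives the deterministic characterization. Section 4 treats random pairings. Sections 5 and 6 prove the limit formula and the threshold.

## 2 Preliminaries

For a vector $x\ge 0$, we write $|x|$ for the sum of its entries. Quotients of vectors are taken entrywise, and $e_\tau$ is a unit vector. We abbreviate "with probability tending to one" by *w.h.p.*

### 2.1 Problem formulation

We are given a finite set $P$ of *posts* and a nondecreasing submodular function $\varrho\colon 2^P\to\mathbb Z_+$ with $\varrho(\emptyset)=0$ and $\varrho(\{p\})\ge1$ for every post $p$. A *list* is a finite family of posts, with repetitions allowed. It is *independent* if at most $\varrho(S)$ of its entries lie in $S$, for every $S\subseteq P$. The independent sublists of a list form a matroid [18, Chap. 11], in which entries with the same post are interchangeable. We denote the rank of a list by $\operatorname{rk}$, and concatenation by $+$.

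The set $A$ of $n$ *applicants* is partitioned into *types* of sizes $n_1,\dots,n_q$. Type $\tau$ has a probability distribution $\mu_\tau$ on $P$. An applicant of this type accepts the posts in the support of $\mu_\tau$, and ranks them by sampling without replacement with probabilities proportional to $\mu_\tau$. This is the *Plackett–Luce model*. Different applicants are independent, and each has a private *last resort*, ranked last.

A *matching* gives each applicant an acceptable post or the last resort, so that the list of assigned posts is independent. A matching $M$ is *popular* if no matching $M'$ has more applicants preferring $M'$ to $M$ than preferring $M$ to $M'$. The *condensation number* $\mathsf{con}$ is the least number of applicants whose removal leaves an instance with a popular matching [13, 21].

We consider a sequence of such markets with $n\to\infty$ and $q$ fixed. The data $P,\varrho,\mu_\tau$ may depend on $n$ arbitrarily. For $x\in\mathbb R_+^q$, let $L(x)$ consist of $\lfloor x_\tau n\rfloor$ independent samples from $\mu_\tau$ for each $\tau$. We assume the following.

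**(A1)** We have $n_\tau/n\to c_\tau>0$, and $R(x):=\lim \mathbb E\operatorname{rk}L(x)/n$ exists for every $x\in\mathbb R^q_+$.

**(A2)** Each partial derivative $\alpha_\tau:=\partial_\tau R(c)$ exists and is positive.

The limit $R$ always exists along a subsequence, because rank is Lipschitz. It is concave in each variable, so its partial derivatives exist almost everywhere.

For a positive vector $z$ and a function $N$, define

$$\operatorname{val}_z(N):=\max_{y_1}\min_{x_1}\cdots\max_{y_q}\min_{x_q}\Big\{N(x,y)-\sum_\tau\frac{x_\tau y_\tau}{z_\tau}\Big\},$$

where $x_\tau,y_\tau\in[0,z_\tau]$. If $N$ is defined only at integer points, the variables are integers. Finally, for $\theta>0$, define

$$N_1(x):=|x|-R(x),\qquad N_2(y):=|y|-R(c+y/\alpha)+R(c),$$

$$\Phi(\theta):=\operatorname{val}_{\theta c}\big(N_1(x)+N_2(y)\big).$$

### 2.2 Examples

If $\varrho(S)=|S|$, $q=1$ and $\mu_1$ is uniform, we obtain the model of [16]. The function $\varrho(S)=b|S|$ gives every post capacity $b$, as in [17]. The rank function of any loopless matroid on $P$ is also allowed.

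Next, suppose that $P$ is partitioned into *schools* and that $\varrho$ is a direct sum over the schools. If each school contains one post for each type, acceptable only to that type, then a school can impose any matroid constraint that treats applicants of the same type alike. This includes the laminar constraints of [12] when their classes are unions of types.

Finally, we may group the schools into disjoint *regions* and bound the total number of applicants assigned to each region. This truncates $\varrho$ on each region.

### 2.3 Matroids

We follow [18]. Rank and closure are denoted by $r$ and $\operatorname{cl}$, and the *nullity* of $X$ is $|X|-r(X)$. For a finite family $\mathcal X$ of subsets of a matroid, define

$$d(\mathcal X):=\max_{\mathcal Z\subseteq\mathcal X}\Big(|\mathcal Z|-r\big(\textstyle\bigcup\mathcal Z\big)\Big).$$

By Rado's theorem [18, Chap. 11], a largest independent partial transversal of $\mathcal X$ has size $|\mathcal X|-d(\mathcal X)$. For a family of distinct singletons, $d$ is the nullity.

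The maximized function is supermodular, so it has a unique largest maximizer $\mathcal Z^*$. Define $\operatorname{sp}(\mathcal X):=\operatorname{cl}(\bigcup\mathcal Z^*)$.

**Lemma 1.** *Adding a set $X$ to $\mathcal X$ increases $d$ by one if $X\subseteq\operatorname{sp}(\mathcal X)$, and leaves $d$ unchanged otherwise. If $\mathcal X\subseteq\mathcal X'$, then $\operatorname{sp}(\mathcal X)\subseteq\operatorname{sp}(\mathcal X')$.*

*Proof.* Let $\omega$ be the maximized function. For $\mathcal Z\subseteq\mathcal X$, we have $\omega(\mathcal Z+X)\le d(\mathcal X)+1$. Equality holds exactly when $\mathcal Z$ is a maximizer whose union spans $X$. This proves the first statement.

If $\mathcal Z'$ is the largest maximizer for $\mathcal X'$, then

$$\omega(\mathcal Z^*\cup\mathcal Z')\ge\omega(\mathcal Z')+\omega(\mathcal Z^*)-\omega(\mathcal Z^*\cap\mathcal Z')\ge\omega(\mathcal Z').$$

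Hence $\mathcal Z^*\subseteq\mathcal Z'$. $\square$

## 3 Characterization

In this section the preferences are fixed. The acceptable pairs of an applicant and a post are called *edges*. They form a list, and hence a loopless matroid, to which we add the last resorts as coloops. We write $M(a)$ for the edge of $a$ in a matching $M$.

Let $f(a)$ be the best edge of $a$, and let $F:=f(A)$. Let $s(a)$ be the best edge of $a$ outside $\operatorname{cl}(F)$. Define two matroids on $A$ by the rank functions

$$r_1(Z):=r(f(Z)),\qquad r_2(Z):=r(F\cup s(Z))-r(F).$$

The results of this section are essentially those of Kamiyama [12, 13]. We include proofs because our matroid need not be a direct sum over posts.

**Theorem 2.** *We have $\mathsf{con}=\max_{Z\subseteq A}(|Z|-r_1(Z)-r_2(Z))$.*

We first characterize popular matchings.

**Lemma 3.** *A matching $M$ is popular if and only if $M\cap F$ spans $F$ and $M(a)\in\{f(a),s(a)\}$ for every applicant $a$.*

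*Proof.* Assume the two conditions, and let $M'$ be a matching. Set

$$X:=\{a: M(a)=f(a)\},\qquad Y:=\{a:M'(a)\in\operatorname{cl}(F)\}.$$

Then $|Y|\le r(F)=|X|$. Every applicant preferring $M'$ lies in $Y\setminus X$, and every applicant in $X\setminus Y$ prefers $M$. Thus $M$ is popular.

Conversely, let $M$ be popular. We claim that every edge $e$ that an applicant $a$ prefers to $M(a)$ lies in $\operatorname{cl}(M\cap F)$. Suppose not. By popularity, $M-M(a)+e$ is dependent. Its circuit contains an edge $M(b)\notin F$ with $b\neq a$. Hence $I:=M-M(a)-M(b)+e$ is independent. There are three cases.

- If $I+f(b)$ is independent, then $a$ and $b$ both gain.
- If the circuit of $I+f(b)$ contains the edge of a third applicant, we move that applicant to the last resort. Two applicants gain and one loses.
- Otherwise $f(b)$ is parallel to $e$. Since $M-M(b)+e$ is independent, so is $M-M(b)+f(b)$, and $b$ gains.

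Each case contradicts popularity, which proves the claim.

Taking $e=f(a)$ shows that $M\cap F$ spans $F$. If $M(a)\ne f(a)$, then $M(a)\notin\operatorname{cl}(F)$ by independence, while all better edges lie in $\operatorname{cl}(F)$. Thus $M(a)=s(a)$. $\square$

*Proof of Theorem 2.* Let $\delta$ be the right-hand side. By the matroid union theorem, there are disjoint sets $X_1,X_2$, independent for $r_1,r_2$ respectively, of total size $n-\delta$. We may take $X_1$ to be a base. Removing all other applicants changes neither the span of $F$ nor the edges $s(a)$. By Lemma 3, $f(X_1)\cup s(X_2)$ is then popular.

Conversely, suppose that removing $B$ leaves a popular matching $M$, and let $Z\subseteq A$. At most $r_1(Z\setminus B)$ members of $Z\setminus B$ receive their first choice. By Lemma 3, each other member $a$ receives $s(a)$ or an edge in $\operatorname{cl}(F)$. These edges are independent together with a base of $f(A\setminus B)$. Their number is therefore at most $r_2(Z)+r_1(A)-r_1(A\setminus B)$. Submodularity gives

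$$r_1(A)-r_1(A\setminus B)\le |B\setminus Z|+r_1(Z)-r_1(Z\setminus B).$$

Combining these bounds yields $|Z|-r_1(Z)-r_2(Z)\le|B|$. $\square$

## 4 Random Pairings

Consider an arbitrary matroid whose ground set is partitioned into $U_1,V_1,\dots,U_q,V_q$, where $|U_\tau|=|V_\tau|=n_\tau\ge 1$. Set $n:=\sum_\tau n_\tau$. Let $N(x,y)$ be the expected nullity of a uniformly random set with $x_\tau$ elements in $U_\tau$ and $y_\tau$ elements in $V_\tau$ for every $\tau$. This section is devoted to the following theorem.

**Theorem 4.** *Pair each $U_\tau$ with $V_\tau$ by a uniformly random bijection, independently for different $\tau$. Let $\mathcal X$ be the family of the $n$ pairs. Then $\operatorname{Var}d(\mathcal X)\le8n$ and*

$$\mathbb E\,d(\mathcal X)=\operatorname{val}_{(n_1,\dots,n_q)}(N)+O(qn^{5/6}),$$

*where the implied constant is absolute.*

The alternation of maxima and minima is essential. Let $q=2$ and $n_1=n_2=k$, with $k$ even. Let $U_1\cup U_2$ be a direct sum of $k$ parallel pairs, each meeting both sets. Let each $V_\tau$ consist of $k/2$ loops and $k/2$ coloops. Then $N=x_1x_2/k+(y_1+y_2)/2$, and both $\mathbb E\,d(\mathcal X)$ and the formula equal $k/4$. Moving both maxima to the front gives $0$.

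To prove the theorem, order each of the $2q$ sets independently and uniformly at random. A *state* of type $\tau$ is a triple $(t,x,y)$ of nonnegative integers with $t+x,t+y\le n_\tau$. It specifies the following sets:

- the $t$ pairs formed by the $i$th elements of $U_\tau$ and $V_\tau$, for $i\le t$;
- the next $x$ elements of $U_\tau$ and the next $y$ elements of $V_\tau$, as singletons.

A choice of states for all types gives a random family. A transposition in one order changes at most two members of this family, so it changes $d$ by at most $2$. Revealing the $2n$ positions one at a time gives a martingale with increments at most $2$ in absolute value. Hence, for every choice of states,

$$\operatorname{Var}d\le 8n,\qquad \mathbb E|d-\mathbb E d|\le3\sqrt n.\tag{1}$$

Fix one type $\tau$ and arbitrary states for the other types. Write $k:=n_\tau$. Let $\mathcal X(t,x,y)$ be the family obtained when $\tau$ has state $(t,x,y)$, and let $D(t,x,y):=\mathbb E\,d(\mathcal X(t,x,y))$. Define

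$$G_1:=D(t,x+1,y)-D(t,x,y),\qquad G_2:=D(t,x,y+1)-D(t,x,y),$$

whenever the states exist.

By Lemma 1 and symmetry, $G_1$ is the probability that the last element of $U_\tau$ lies in $\operatorname{sp}(\mathcal X(t,x,y))$. The same holds for $G_2$ and $V_\tau$. Thus $G_1$ and $G_2$ lie in $[0,1]$ and are nondecreasing in both $x$ and $y$. In particular, $g(x,y):=D(0,x,y)$ is nondecreasing, $1$-Lipschitz and convex in each variable, and it is supermodular. Define

$$\psi(x,y):=g(x,y)-\frac{xy}{k},\qquad \Psi:=\max_y\min_x\psi(x,y).$$

We will show that $D(k,0,0)=\Psi+O(n^{5/6})$.

Set $m:=\lceil n^{2/3}\rceil$ and $h:=\lceil n^{5/6}\rceil$. If $k\le h+m$, then both $D(k,0,0)$ and $\Psi$ equal $D(0,0,0)+O(k)$, and we are done. We therefore assume $k>h+m$. Define

$$G_1^m:=\frac{D(t,x+m,y)-D(t,x,y)}m,\qquad G_2^m:=\frac{D(t,x,y+m)-D(t,x,y)}m.$$

**Lemma 5.** *If $t+x+m\le k$ and $t+y+m\le k$, then*

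$$G_1G_2-(G_1^m-G_1)-\frac{3\sqrt n}{m}\ \le\ D(t+1,x,y)-D(t,x,y)\ \le\ G_1^mG_2^m+\frac{6\sqrt n}{m}.$$

*Proof.* Let $\phi_1$ and $\phi_2$ be the fractions of the unused elements of $U_\tau$ and $V_\tau$ that lie in $\operatorname{sp}(\mathcal X(t,x,y))$. Then $\mathbb E\phi_i=G_i$. A further pair consists of two independently chosen unused elements. By Lemma 1, the middle expression is therefore $\mathbb E[\phi_1\phi_2]$.

Let $Y:=d(\mathcal X(t,x+m,y))-d(\mathcal X(t,x,y))$. By Lemma 1, $Y$ is at least the number of new singletons in $\operatorname{sp}(\mathcal X(t,x,y))$. Its conditional expectation given $\mathcal X(t,x,y)$ is thus at least $m\phi_1$. Since $\mathbb EY=mG_1^m$, we obtain from (1) that

$$\mathbb E(\phi_1-G_1^m)^+\le\frac{\mathbb E(Y-\mathbb EY)^+}{m}=\frac{\mathbb E|Y-\mathbb EY|}{2m}\le\frac{3\sqrt n}m.$$

The same bound holds for $\phi_2$. The upper bound in the lemma now follows from

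$$\phi_1\phi_2\le G_1^mG_2^m+(\phi_1-G_1^m)^++(\phi_2-G_2^m)^+.$$

For the lower bound, we have

$$\mathbb E[\phi_1\phi_2]\ge G_1G_2-\mathbb E(G_1-\phi_1)^+=G_1G_2-\mathbb E(\phi_1-G_1)^+.$$

Since $G_1^m\ge G_1$, the last expectation is at most $G_1^m-G_1+3\sqrt n/m$. $\square$

**Lemma 6.** *We have $D(k,0,0)\ge\Psi-O(n^{5/6})$.*

*Proof.* Set $T:=k-h-m$. We use a bar for the average of a function over the points $(t,x+x',y+y')$ with $0\le x',y'<h$. Suppose that $x,y\le T-t-1$.

Harris's inequality [9] states that two nondecreasing functions of independent variables are nonnegatively correlated. It gives $\overline{G_1G_2}\ge\bar G_1\bar G_2$. By monotonicity and telescoping, the average of $G_1^m-G_1$ is at most $m/h$. Thus Lemma 5 implies

$$\bar D(t+1,x,y)\ge\bar D(t,x,y)+\bar G_1\bar G_2-O(n^{-1/6}).\tag{2}$$

Telescoping also bounds the mixed second difference of $\bar D$ by $1/h$. Hence, for $i,j\in\{0,1\}$,

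$$\bar D(t,x+i,y+j)\le\bar D(t,x,y)+i\bar G_1+j\bar G_2+1/h.\tag{3}$$

Fix $y^*\in\{0,\dots,k\}$ and set $\pi:=y^*/k$. We construct a random path from $(T,0,0)$ down to $t=0$. From $(t+1,x,y)$ we move to $(t,x+i,y+j)$. Here $j=1$ with probability $\pi$, independently of the past, and $i=1$ exactly when $\bar G_1(t,x,y)<\pi$. The path satisfies $x,y\le T-t$ throughout.

The choice of $i$ ensures that $(\bar G_1-\pi)(\bar G_2-i)\ge0$. So (2) and (3) give

$$\bar D(t+1,x,y)\ge\mathbb E\,\bar D(t,x+i,y+j)-\pi i-O(n^{-1/6}).$$

If the path ends at $(0,X,Y)$, summation yields

$$\bar D(T,0,0)\ge\mathbb E[g(X,Y)-\pi X]-O(n^{5/6}).$$

The variable $Y$ is binomial with parameters $T$ and $\pi$, so $\mathbb E|Y-y^*|\le\sqrt k+h+m$. Also $\bar D(T,0,0)\le D(k,0,0)+2h$. Therefore $D(k,0,0)\ge\min_x\psi(x,y^*)-O(n^{5/6})$ for every $y^*$. $\square$

For the upper bound, the following lemma takes the place of joint convexity.

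**Lemma 7.** *There is a nondecreasing map $\gamma$ from $\{0,\dots,k\}$ to itself such that $\psi(\gamma(y),y)\le\Psi+1$ for every $y$.*

*Proof.* The function $\psi$ is convex and $1$-Lipschitz in each variable. Let $x(y)$ minimize $\psi(\cdot,y)$. Since $\psi(\cdot,k)$ is nonincreasing, we may take $x(k)=k$. Define $\gamma(y):=\max_{y'\le y}x(y')$.

The bound is clear for $y=k$, so let $y<k$. By definition, $\psi(\gamma(y),y')\le\Psi$ for some $y'\le y$. Since $x(y)\le\gamma(y)\le x(k)$, there is $y''$ with $y\le y''<k$ and

$$x(y'')\le\gamma(y)\le x(y''+1).$$

The values $\psi(x(y''),y'')$ and $\psi(x(y''+1),y'')$ are both at most $\Psi+1$. Convexity in the first variable gives $\psi(\gamma(y),y'')\le\Psi+1$. Convexity in the second variable, between $y'$ and $y''$, finishes the proof. $\square$

**Lemma 8.** *We have $D(k,0,0)\le\Psi+O(n^{5/6})$.*

*Proof.* Now set $T:=k-m$. We construct another random path from $(T,0,0)$ down to $t=0$, again keeping $x,y\le T-t$. At $(t+1,x,y)$, evaluate $G_1^m$ and $G_2^m$ at $(t,x,y)$, and set

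$$\eta_t:=\lfloor kG_1^m\rfloor,\qquad\xi_t:=\gamma(\eta_t).$$

With probability $\xi_t/(km)$, add $m$ to $x$. With probability $\eta_t/(km)$, add $m$ to $y$ instead. Otherwise, do nothing. This is possible because $m\ge2$. The resulting point $(x',y')$ satisfies

$$\mathbb E\,D(t,x',y')=D(t,x,y)+\frac{\xi_t}kG_1^m+\frac{\eta_t}kG_2^m.$$

Since $0\le G_1^m-\eta_t/k\le 1/k$, Lemma 5 gives

$$D(t+1,x,y)\le\mathbb E\,D(t,x',y')-\frac{\xi_t\eta_t}{k^2}+\frac1k+\frac{6\sqrt n}m.\tag{4}$$

We complete the step by truncating $x'$ and $y'$ at $T-t$. This lowers $D$ by at most the amount removed.

Let $S_j$ be the sum of the jumps of $x$ in the first $j$ steps. Subtracting the corresponding terms $\xi_t/k$ gives a martingale whose increments have variance at most $m$. By Doob's inequality, its largest absolute value has expectation at most $2\sqrt{km}=O(n^{5/6})$. The total amount removed from $x$ is $\max_j(S_j-j)^+$. Since $\xi_t/k\le1$, this is at most the largest absolute value of the martingale. The same statements hold for $y$.

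Put $(\xi_t,\eta_t):=(\gamma(0),0)$ for $T\le t<k$. Let $\bar\xi$ and $\bar\eta$ be the averages of $\xi_t$ and $\eta_t$ over $0\le t<k$. The final values of $x$ and $y$ exceed $\bar\xi$ and $\bar\eta$ by at most the absolute values of the two martingales. Extend $g$ to real arguments by bilinear interpolation. Summing (4), we obtain

$$D(T,0,0)\le\mathbb E\Big[g(\bar\xi,\bar\eta)-\frac1{k^2}\sum_t\xi_t\eta_t\Big]+O(n^{5/6}).\tag{5}$$

The points $(\xi_t,\eta_t)$ form a chain, because $\gamma$ is nondecreasing. Convexity in each variable, followed by supermodularity, gives

$$g(\bar\xi,\bar\eta)\le\frac1{k^2}\sum_{t,t'}g(\xi_t,\eta_{t'})\le\frac1k\sum_tg(\xi_t,\eta_t).$$

This is a form of Brunk's inequality [5]. So the bracket in (5) is at most $\frac1k\sum_t\psi(\xi_t,\eta_t)$, which is at most $\Psi+1$ by Lemma 7. Finally, $D(k,0,0)\le D(T,0,0)+m$. $\square$

*Proof of Theorem 4.* The variance bound is (1). Start with every type in state $(n_\tau,0,0)$. Lemmas 6 and 8 replace the state of type $1$ by $(0,x_1,y_1)$, subtract $x_1y_1/n_1$, and introduce $\max_{y_1}\min_{x_1}$. The error is $O(n^{5/6})$.

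The lemmas hold uniformly in the states of the other types. We can therefore apply them to type $2$ for every $(x_1,y_1)$, and continue in this way. After $q$ steps only singletons remain, and the expected value of $d$ is $N(x,y)$. $\square$

## 5 Condensation Number

We return to random markets. Our first main result is the following.

**Theorem 9.** *Under (A1) and (A2), $\mathsf{con}/n$ converges in probability to $\Phi(1)$.*

Let $f_{\tau,1},f_{\tau,2},\dots$ be independent samples from $\mu_\tau$. We regard those with $i\le n_\tau$ as the first choices, and denote their list by $F$. A post $p$ is *full* if $\operatorname{rk}(F+p)=\operatorname{rk}(F)$. Let $\beta_\tau$ be the $\mu_\tau$-measure of the posts that are not full, and let $\nu_\tau$ be $\mu_\tau$ conditioned on these posts.

Changing one entry changes the rank of a list by at most one. So the rank of $O(n)$ independent samples has variance $O(n)$, and $\operatorname{rk}L(x)/n\to R(x)$ in $L^1$.

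**Lemma 10.** *We have $\beta_\tau\to\alpha_\tau$ in probability.*

*Proof.* Append $\lfloor\varepsilon n\rfloor$ new samples from $\mu_\tau$ to $F$. Given $F$, the expected gain in rank is at most $\varepsilon n\beta_\tau$. After division by $n$, this conditional expectation tends to $R(c+\varepsilon e_\tau)-R(c)$ in $L^1$. Letting $\varepsilon\to0$ shows that $(\alpha_\tau-\beta_\tau)^+\to0$ in probability.

On the other hand, $\mathbb E\beta_\tau$ is the expected gain from one new sample. By submodularity, it is at most the average expected gain from the last $\lfloor\varepsilon n\rfloor$ entries of type $\tau$ in $F$. Thus

$$\limsup\mathbb E\beta_\tau\le\frac{R(c)-R(c-\varepsilon e_\tau)}{\varepsilon},$$

and the right-hand side tends to $\alpha_\tau$ as $\varepsilon\to0$. The two bounds prove the lemma. $\square$

In particular, every $\nu_\tau$ is defined w.h.p., and we ignore the complementary event. Given all the $f_{\tau,i}$, draw independent samples $s_{\tau,1},s_{\tau,2},\dots$ from $\nu_\tau$. For a finite set $Z$ of indices $(\tau,i)$, we now write

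$$r_1(Z):=\operatorname{rk}f(Z),\qquad r_2(Z):=\operatorname{rk}(F+s(Z))-\operatorname{rk}(F).$$

These are the rank functions of two loopless matroids $\mathcal M_1$ and $\mathcal M_2$. Define

$$A(\theta):=\{(\tau,i):i\le\theta n_\tau\},\qquad\delta(\theta):=\max_{Z\subseteq A(\theta)}\big(|Z|-r_1(Z)-r_2(Z)\big).$$

The list $F$ does not depend on $\theta$, and $\delta(\theta)$ is nondecreasing in $\theta$.

**Lemma 11.** *The variables $\mathsf{con}$ and $\delta(1)$ can be coupled so that they are equal w.h.p.*

*Proof.* Condition on the first choices, and let $a$ be an applicant of type $\tau$. If the first choice of $a$ is full, then $s(a)$ is the edge to the best post of $a$ that is not full. In the Plackett–Luce model this post has distribution $\nu_\tau$, independently for different applicants.

If the first choice of $a$ is not full, then $f(a)$ is a coloop of $F$. Indeed, if the other entries spanned $f(a)$, they would span a new copy of its post. Deleting such an applicant from $Z$ does not decrease $|Z|-r_1(Z)-r_2(Z)$. Hence the maximum in Theorem 2 is unchanged if we replace $s(a)$ for these applicants by fresh samples from $\nu_\tau$. $\square$

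**Lemma 12.** *For every $\theta>0$, $\delta(\theta)/n\to\Phi(\theta)$ in probability.*

*Proof.* Take the first $\lfloor x_\tau n\rfloor$ indices of each type. Their nullity in $\mathcal M_1$, divided by $n$, tends to $N_1(x)$ in $L^1$. We claim that the analogous statement holds for $\mathcal M_2$ and $N_2(y)$.

Append an independent copy of $L(y/\alpha)$ to $F$. The gain in rank is

$$n\big(R(c+y/\alpha)-R(c)\big)+o(n)$$

in probability. Full posts contribute nothing to this gain. Given $F$ and the numbers of the other entries, those entries are independent samples from the $\nu_\tau$. By Lemma 10, their numbers are $y_\tau n+o(n)$ in probability. Since rank is Lipschitz, the claim follows.

Now restrict $\mathcal M_1$ and $\mathcal M_2$ to $A(\theta)$, and take their direct sum on two copies of this set. Then $\delta(\theta)$ is the value of $d$ for the family pairing the two copies of each index. Permuting the $s$-samples at random within each type preserves the joint distribution. So we may apply Theorem 4 conditionally on the samples.

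The function $N$ in that theorem is a conditional expectation of the nullities of random subsamples. Separately in each matroid, these subsamples have the distributions just considered. Hence $N(\lfloor xn\rfloor,\lfloor yn\rfloor)/n$ tends to $N_1(x)+N_2(y)$ in probability. By the Lipschitz property, the convergence is uniform, and it passes through the maxima and minima. The error and the standard deviation in Theorem 4 are both $o(n)$. $\square$

*Proof of Theorem 9.* Combine Lemma 11 with Lemma 12 for $\theta=1$. $\square$

## 6 Threshold

By Lemma 12, $\Phi$ is nonnegative and nondecreasing. Define

$$\theta^*:=\sup\big(\{0\}\cup\{\theta>0:\Phi(\theta)=0\}\big).$$

Exact existence cannot depend on $R$ alone. In Mahdian's model, add one post of capacity one and weight $n^{-1/10}$. This leaves $R$ unchanged. However, w.h.p. three applicants who rank this post first have the same $s$-post, and then no popular matching exists. So a further hypothesis is needed.

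A set with at least two elements is *connected* in a matroid if any two of its elements lie in a circuit contained in the set. We call the sequence of markets *sparse* if there is a constant $C$ with the following properties.

**(S1)** For every $k\ge2$, any $k$ given indices form a connected set in $\mathcal M_1$ with probability at most $k!\,C^kn^{1-k}$.

**(S2)** W.h.p., $F$ is such that the same bounds hold for $\mathcal M_2$, conditionally on $F$.

Our second main result is the following.

**Theorem 13.** *Assume (A1) and (A2).*

1. *If $\theta^*<1$, then w.h.p. there is no popular matching, and $\Omega(n)$ applicants must be removed to obtain one.*
2. *If $\theta^*>1$, $|P|=O(n)$ and the sequence is sparse, then w.h.p. a popular matching exists.*

The first statement follows from Theorem 9. In the next four lemmas we assume the hypotheses of the second statement, and we fix $\theta>1$ with $\Phi(\theta)=0$.

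**Lemma 14.** *There are positive semidefinite matrices $K_1,K_2$ with nonnegative entries such that*

$$N_i(x)=\tfrac12x^\top K_ix+O(|x|^3)\qquad(x\ge0,\ x\to0).$$

*Moreover, $n$ times the probability that two indices of types $\tau,\sigma$ are parallel in $\mathcal M_i$ tends to $K_i(\tau,\sigma)$. For $i=2$, the probability is conditional on $F$, and the convergence is in probability.*

*Proof.* Let $K^{(n)}$ be the matrix of the scaled probabilities for $\mathcal M_1$. It is bounded by (S1). Two entries are parallel exactly when their posts lie in the same member $S$ of a certain family of disjoint sets of posts. Hence

$$K^{(n)}(\tau,\sigma)=n\sum_S\mu_\tau(S)\mu_\sigma(S),$$

which is positive semidefinite.

In a sample $L(x)$, the nullity and the number of parallel pairs differ by at most the sum of $k^2$ over the connected components of size $k\ge3$. By (S1), this sum has expectation at most

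$$n\sum_{k\ge3}k^2(C|x|)^k=O(n|x|^3)$$

for small $|x|$. The expected number of parallel pairs is $\frac n2x^\top K^{(n)}x+O(1)$. Therefore every limit point of $K^{(n)}$ satisfies the stated expansion of $N_1$. The expansion determines a symmetric matrix, so $K^{(n)}$ converges.

For $\mathcal M_2$, the conditional expected nullity divided by $n$ converges in probability to $N_2$. Every subsequence has a further subsequence along which, almost surely, this convergence holds at all rational points and the bounds of (S2) eventually hold. The same argument then applies. $\square$

Let $\Gamma$ be the diagonal matrix with entries $c_\tau$.

**Lemma 15.** *The spectral radius $\rho$ of $\Gamma K_2\Gamma K_1$ is at most $\theta^{-2}$.*

*Proof.* Suppose that $\theta^2\rho>1$. By the Perron–Frobenius theorem, there is a nonzero $v\ge0$ with $\Gamma K_2\Gamma K_1v=\rho v$. Since $K_1v\neq0$ and $K_1$ is positive semidefinite, $\kappa:=v^\top K_1v$ is positive.

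In the definition of $\Phi(\theta)$, fix $y:=\varepsilon\theta\Gamma K_1v$ for small $\varepsilon>0$. Lemma 14 gives

$$\Phi(\theta)\ge\tfrac12\varepsilon^2\theta^2\rho\kappa-O(\varepsilon^3)+\min_{0\le x\le\theta c}\big(N_1(x)-\varepsilon x^\top K_1v\big).$$

If $K_1(\tau,\tau)=0$, then row $\tau$ of $K_1$ vanishes. We may then take $x_\tau=0$, because $N_1$ is nondecreasing. On the remaining coordinates, Lemma 14 and monotonicity give

$$N_1(x)\ge\max_\tau N_1(x_\tau e_\tau)=\Omega(|x|^2)$$

throughout the box. The minimum is nonpositive, so it is attained at a point with $|x|=O(\varepsilon)$.

By Lemma 14 and positive semidefiniteness, the minimum is thus at least $-\frac12\varepsilon^2\kappa-O(\varepsilon^3)$. It follows that $\Phi(\theta)>0$, a contradiction. $\square$

An *obstruction* is an inclusion-wise minimal set $Z\subseteq A(1)$ with $|Z|>r_1(Z)+r_2(Z)$. By minimality, neither $\mathcal M_1|Z$ nor $\mathcal M_2|Z$ has a coloop.

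**Lemma 16.** *There is $\zeta>0$ such that w.h.p. no obstruction has size at most $\zeta n$.*

*Proof.* For an obstruction $Z$, form a bipartite multigraph whose vertices are the components of $\mathcal M_1|Z$ and of $\mathcal M_2|Z$. Each element of $Z$ is an edge joining its two components.

All degrees are at least two. The multigraph is connected, by minimality. Each component has rank at least one, so the number of edges exceeds the number of vertices by some $e\ge1$. Hence the multigraph consists of $j\ge1$ vertices of degree at least three, joined by $\ell=j+e$ paths whose inner vertices have degree two. A path may be closed. Counting degrees gives $j\le2e$ and $\ell\le3e$, and clearly $e\le|Z|$.

A *pattern* is a subset of $A(1)$ with two partitions that form such a multigraph. It *occurs* if the parts of the $i$th partition are connected in $\mathcal M_i$ for $i=1,2$. We bound the expected number of occurring patterns.

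By Lemma 15, $\rho<1$. Increase all entries of $K_1,K_2$ and the diagonal entries of $\Gamma$ slightly, so that the spectral radius remains below one. Call the new matrices $K_1',K_2',\Gamma'$. Give each part a weight as follows.

- A part of size two in the $i$th partition, with types $\tau,\sigma$, has weight $K_i'(\tau,\sigma)/n$.
- A part of size $k\ge3$ has weight $k!\,C^kn^{1-k}$.

Call $F$ *good* if these weights bound the conditional probabilities of being connected in $\mathcal M_2$. By (S2) and Lemma 14, $F$ is good w.h.p. For large $n$, the weights also bound the probabilities for $\mathcal M_1$.

The parts of one partition are disjoint, and so involve independent samples. Taking expectations first over the $s$-samples and then over $F$, we see that the probability that $F$ is good and a given pattern occurs is at most the product of the weights.

Describe a path by its sequence of edges and the side on which it starts. Sum, over all paths, the product of the weights of the inner vertices. For each length and starting side, the sum is at most

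$$n\,\mathbf 1^\top\Gamma'K_i'\Gamma'K_{3-i}'\cdots\Gamma'\mathbf 1.$$

These terms decay geometrically with the length. So the total is at most $C_1n$ for a constant $C_1$.

A pattern is specified, in at least $\ell!$ ways, by an ordered list of $\ell$ paths and a partition of their $2\ell$ ends into $j$ groups. Summing the product of the factorials of the group sizes over these partitions gives

$$\frac{(2\ell)!}{j!}\binom{2\ell-1}{j-1}\le\frac{4^\ell(2\ell)!}{j!}.$$

Thus the total weight for given $j$ and $e$ is at most

$$\frac{(C_1n)^\ell}{\ell!}\cdot\frac{4^\ell(2\ell)!}{j!}\cdot C^{2\ell}n^{j-2\ell}\le(16C_1C^2)^\ell\,\frac{\ell!}{j!}\,n^{-e}.$$

We have $\ell\le 3e$ and $\ell!/j!\le(3e)^e$. Summing over $j\le2e$ therefore gives at most $(C_2e/n)^e$ for a constant $C_2$. For sufficiently small $\zeta$, the sum over $1\le e\le\zeta n$ is $O(1/n)$. $\square$

**Lemma 17.** *For every $\zeta>0$, w.h.p. no obstruction has size greater than $\zeta n$.*

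*Proof.* Let $\zeta'\in(0,1)$. Consider the event that, for some $\tau$, a set $S\subseteq P$ with $\mu_\tau(S)\le\zeta'$ contains at least $\zeta n/q$ of the first choices of type $\tau$. Its probability is at most

$$q\,2^{|P|}2^n(\zeta')^{\zeta n/q}.$$

Since $|P|=O(n)$, we can fix $\zeta'$ so that this tends to zero. The same bound holds for $\nu_\tau$ and the $s$-samples indexed by $A(1)$, conditionally on $F$. Assume that neither event occurs.

Suppose that there is an obstruction $Z$ with $|Z|>\zeta n$. It has at least $\zeta n/q$ members of some type $\tau$. Let $S_1$ and $S_2$ be the sets of posts in $f(Z)$ and $s(Z)$. Then $\mu_\tau(S_1)>\zeta'$ and $\nu_\tau(S_2)>\zeta'$. Since $\mathcal M_i|Z$ has no coloop, $Z$ spans in $\mathcal M_i$ every further entry whose post lies in $S_i$.

Now reveal the samples with indices $(\tau,i)$, $n_\tau<i\le\theta n_\tau$. Independently, each index has $f_{\tau,i}\in S_1$ and $s_{\tau,i}\in S_2$ with probability at least $(\zeta')^2$. Adding all such indices to $Z$ changes neither rank. So, with conditional probability tending to one,

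$$\delta(\theta)\ge\tfrac12(\theta-1)c_\tau(\zeta')^2n.$$

But $\delta(\theta)/n\to0$ in probability by Lemma 12. The probability that such a $Z$ exists must therefore tend to zero. $\square$

*Proof of Theorem 13.* It remains to prove the second statement. By Lemmas 16 and 17, w.h.p. there is no obstruction, that is, $\delta(1)=0$. Lemma 11 then gives $\mathsf{con}=0$ w.h.p. $\square$

We next verify sparsity for the school markets of Section 2.2.

**Lemma 18.** *Assume (A1) and (A2), and suppose that every school has measure $O(1/n)$ under every $\mu_\tau$, uniformly over the schools. Without regional quotas, the sequence is sparse. With regional quotas, it is sparse if there is $\eta>0$ with the following properties.*

- *Every regional quota is at least $\eta n$.*
- *W.h.p., in every region, the rank of the first choices computed without the regional quota is either at least the quota, or below it by at least $\eta n$.*

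*Proof.* Without regional quotas, both $\mathcal M_1$ and $\mathcal M_2$ are direct sums over the schools. So a connected set lies in one school. By Lemma 10, w.h.p. every school also has measure $O(1/n)$ under every $\nu_\tau$. Thus $k$ samples lie in one school with probability at most $(C/n)^{k-1}$ for a constant $C$.

With regional quotas, w.h.p. each region either consists of full posts or has residual quota at least $\eta n$. The quotas then do not affect the ranks of sets of size $k\le\eta n$ in either matroid. For $k>\eta n$, we have $k!\,C^kn^{1-k}\ge1$ once $C\ge3/\eta$. $\square$

We close by evaluating the formula in two cases with $q=1$.

First, let there be $(1+o(1))n/\lambda$ posts of capacity $b$, with uniform preferences. Writing $\operatorname{Po}$ for a Poisson variable, we have

$$R(x)=\frac1\lambda\,\mathbb E\min\{\operatorname{Po}(\lambda x),b\},\qquad\alpha=\Pr[\operatorname{Po}(\lambda)<b].$$

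Theorem 13 applies for every fixed $b$ and $\lambda$.

For $b=1$, we obtain $K_1=\lambda$ and $K_2=\lambda e^\lambda$, and $N_i(x)\le K_ix^2/2$ for all $x\ge 0$. If $\theta^2\lambda^2e^\lambda>1$, the argument of Lemma 15 gives $\Phi(\theta)>0$. Otherwise, the response $x=\min\{y/(\theta\lambda),\theta\}$ shows that $\Phi(\theta)=0$. Here we use the quadratic bounds for $y\le\theta^2\lambda$, and the fact that $N_2(y)-y$ is nonincreasing for larger $y$. Hence $\theta^*=(\lambda^2e^\lambda)^{-1/2}$. The equation $\theta^*=1$ gives Mahdian's threshold $1/\lambda\approx1.42$.

Second, let there be three equally weighted posts with capacities $k$, $3k$ and $n^2$, where $n/k\to\lambda$. For $\lambda<3$, w.h.p. everyone can receive the first choice. For $3<\lambda<9$ and $x,y\in[0,1]$, we have

$$N_1(x)=\Big(\frac x3-\frac1\lambda\Big)^+,\qquad N_2(y)=\Big(\frac y2+\frac13-\frac3\lambda\Big)^+,$$

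and hence $\Phi(1)=(1/2-4/\lambda)^+$. For $\lambda>9$, w.h.p. the first two posts are full, and Lemma 3 gives a popular matching in which the third post takes everyone left over. Thus, with the posts and capacities fixed, popular matchings exist w.h.p. for $\lambda<3$, fail to exist for $8<\lambda<9$, and exist again for $\lambda>9$.
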